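# The Optimal Number of Integration Steps for Conditional Diffusion Models Is Θ(log² n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many score evaluations a numerical integrator needs to preserve the statistical accuracy of a conditional diffusion model. For Gaussian-factor densities of any Hölder smoothness $\beta>0$, the best error attainable with $N$ evaluations is $\exp(-\Theta(\sqrt N))$. With $n$ training pairs, the optimal step count is therefore $\Theta(\log^2 n)$. The lower bound holds with exact scores. It covers every stable integrator with additive Gaussian noise, of any order and on any grid, even one tuned to the target. It also covers every deterministic algorithm that evaluates a regular invertible transport map. For the upper bound, a ReLU network trained on the grid of a Newton–collocation solver attains averaged Kullback–Leibler (KL) error $O(n^{-2\beta/(d_x+d_y+2\beta)}\log n)$ with $O(\log^2n)$ evaluations. Finally, with polynomially accurate scores, a sampler of any kind needs a worst-case budget of order at least $\sqrt{\log n/\log\log n}$.

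## 1 Introduction

A diffusion model turns Gaussian noise into a sample by integrating a differential equation driven by the score of the noised data (Song et al., 2021). Each step calls a network, so the number of score evaluations measures the cost of generation. Training data determine the score only to limited accuracy, and the integrator should be just accurate enough to preserve it. For $\beta$-Hölder conditional densities in total dimension $D$, Zhu (2026) showed that a first-order scheme with $O(n^{2\beta/(D+2\beta)}\log n)$ steps suffices. That paper proposed higher-order integrators and data-adaptive grids as ways to reduce this number. We determine how far these two devices can go.

### 1.1 Prior Art

**Statistical Guarantees.** Oko et al. (2023) obtained nearly minimax rates for diffusion models, and Fu et al. (2024) treated conditional densities with a Gaussian factor. Zhu (2026) aligned the training loss with the sampling grid and obtained a fully discrete KL guarantee. The grid there is optimal for an upper bound on the error, which leaves the optimal step count open. Cai and Li (2025) obtained minimax guarantees for a probability-flow sampler with a regularized score.

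**High-Accuracy Samplers.** Solvers of a fixed order have guarantees polynomial in the inverse accuracy $1/\varepsilon$ (Huang et al., 2025). Gatmiry et al. (2026) use collocation to reach $\widetilde O((R/\sigma)^2\log^2(1/\varepsilon))$ evaluations for data of radius $R$ smoothed at level $\sigma$. For Hölder data, $\sigma$ must be polynomially small, so this bound is polynomial. Chen et al. (2026a) reach $O(\log^3(1/\varepsilon))$ in fixed dimension for general data by using rejection sampling.

**Lower Bounds.** Xun and Price (2026), Chen et al. (2026b), and Wang and Zhang (2026) determine the dependence on dimension up to logarithmic factors. The lower bounds in accuracy that we know concern particular schemes, such as DDPM (Jiao et al., 2025a), or DDIM and a second-order solver (Jiao et al., 2025b). They do not apply when the order may grow with the accuracy.

### 1.2 Motivation and Challenges

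The score is analytic at every positive noise level, so one might expect errors exponentially small in $N$. The obstacle is that a Hölder density has structure at about $\log n$ relevant scales.

Three difficulties arise. First, a lower bound must allow evaluations at arbitrary places and noise levels, and each exact evaluation depends on the whole density. Second, it must concern the output distribution, in which trajectory errors may cancel. Third, plain collocation spends about $\log^2n$ evaluations on each scale, which is too many for a matching upper bound. The question is:

> *Over all orders of integration and all time grids, what is the least number of score evaluations that preserves the statistical rate?*

### 1.3 Main Contribution

1. *A limit on integrators of every order.* Stable integrators and flow solvers have error at least $\exp(-O(\sqrt N))$, even with exact scores (Theorems 7 and 8). For integrators, one conditional density defeats all choices of grid and coefficients at once.
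2. *A matching guarantee from training data.* With $O(\log^2n)$ evaluations, a learned model attains the KL rate of Zhu (2026), with a single logarithmic factor (Theorem 5). This step count is optimal in both classes (Corollary 9).
3. *Samplers outside these classes.* Rejection steps give a quadratic saving (Remark 1), but no sampler can go below order $\sqrt{\log n/\log\log n}$ (Theorem 10).

**Notation.** Put $d=d_x$, $D=d_x+d_y$, and $\alpha=\min\{\beta,1\}$. We write $\varphi$ for the standard Gaussian density on $\mathbb R^d$, $\phi_v$ for the univariate $\mathcal N(0,v)$ density, and $H$ for the standard normal distribution function. TV is total variation. Norms are Euclidean unless stated otherwise. Constants $C,c>0$ depend only on the fixed model parameters, including the dimensions.

## 2 Problem Setup

### 2.1 Forward and Reverse Processes

**Assumption 1 (Conditional density model).** For $y$ in a compact set $\mathcal Y\subset\mathbb R^{d_y}$,
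$$q_0(x\mid y)=f(x,y)\varphi(x).$$
Here $f$ is defined on $\mathbb R^D$, satisfies $f\ge C_1$, and has $\beta$-Hölder norm at most $B$, where $0<C_1<1<B$. We denote this class by $\mathcal Q$. The law of $y$ is arbitrary.

The Hölder norm is the largest supremum of a derivative of order at most $\lfloor\beta\rfloor$, plus the top-order Hölder seminorm when $\beta$ is not an integer.

The forward process has $x_t=\mu_tx_0+\sigma_t\xi$, where $\mu_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$, and $\xi\sim\varphi$. Suppress $y$ and put $P_tg(x)=\mathbb Eg(\mu_tx+\sigma_t\xi)$. The density of $x_t$ is $q_t=\varphi P_tf$. We work with the residual score
$$r_t(x):=\nabla\log q_t(x)+x=\nabla\log P_tf(x).$$
The probability-flow equation $\dot x_t=-r_t(x_t)$ carries each law $q_s$ to $q_t$.

Zhu (2026) allows the Gaussian factor $e^{-C_2\|x\|^2/2}$. Multiplying the data by $\sqrt{C_2}$ and changing time by $e^{2t'}-1=C_2(e^{2t}-1)$ reduces that model to ours, evaluation for evaluation.

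### 2.2 Discretization and Implementation

An *evaluation* returns $\widehat r_t(x,y)$ at a chosen $(x,y,t)$, where $\widehat r$ is the exact residual score or an approximation to it.

**Definition 1 (Integrator).** Let $G_1,\dots,G_{N+1}\in\mathbb R^d$ be jointly Gaussian, with any means and covariances. An integrator computes
$$X_k=G_k+\Psi_k(R_{<k})\quad(k\le N+1),\qquad R_k=\widehat r_{\tau_k(R_{<k})}(X_k,y)\quad(k\le N),$$
and returns $X_{N+1}$. It is *$\Lambda$-stable*, for $\Lambda\ge1$, if there is a linear map $\mathsf L$ such that, whenever $\omega:=\max_j\|R_j\|\le1/\Lambda$,
$$\|\Psi_k(R)\|+|\tau_k(R)-\tau_k(0)|\le\Lambda\omega,\qquad\|\Psi_{N+1}(R)-\mathsf LR\|\le\Lambda\omega^2 .$$

Consider any scheme whose iterates are fixed linear combinations of Gaussian noise and earlier scores. Substituting $\widehat r-x$ for the score puts it in this form, and $\Lambda$ is governed by the largest absolute row sum of its coefficients. This includes DDPM, DDIM, Runge–Kutta and multistep methods, Picard iteration, and unadjusted Langevin correctors. The sampler of Zhu (2026) is 2-stable on every grid with steps at most $\log2$. The definition also permits nonlinear updates and times that depend on the observed scores.

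The second class places no restriction on how the computation is carried out.

**Definition 2 (Flow solver).** Consider a deterministic algorithm that receives $z\in\mathbb R^d$, makes at most $N$ adaptive evaluations, and returns $\widehat\Phi_q(z)$. It is an *$(\varepsilon,\Lambda)$-flow solver* if, for every $q\in\mathcal Q$ and every $y$, there is an injective $C^1$ map $\Phi_q$ such that
$$\mathrm{TV}\big((\Phi_q)_\#\varphi,\,q\big)\le\varepsilon,\qquad\sup_{\|z\|\le1}\|\widehat\Phi_q(z)-\Phi_q(z)\|\le\varepsilon,$$
and $\nabla\Phi_q$ has $\alpha/2$-Hölder norm at most $\Lambda$ on the unit ball.

Taking $\Phi_q=\widehat\Phi_q$ covers accurate deterministic samplers whose own map is regular and injective. Taking $\Phi_q$ to be the probability flow covers all algorithms that approximate it, including those with discontinuous step-size control.

## 3 Learning and Sampling with $O(\log^2n)$ Evaluations

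### 3.1 A Newton–Collocation Sampler

**Lemma 3 (Regularity of the score).** Under Assumption 1, the following hold uniformly in $y$.

(a) $\sup_x\|\nabla^jr_t(x)\|\le C\mu_t\sigma_t^{\alpha-1-j}$ for $j=0,1,2$.

(b) There is $c_1\in(0,1)$ such that, for every real $(x_0,t_0)$ with $t_0>0$, the map $(x,t)\mapsto r_t(x)$ is holomorphic and bounded by $C/\sigma_{t_0}$ on
$$\|x-x_0\|_\infty<c_1\sigma_{t_0},\qquad|t-t_0|<\frac{c_1\sigma_{t_0}^2}{1+\mu_{t_0}\sigma_{t_0}\|x_0\|}.$$

*Proof:* See Appendix A.1.

Fix $\kappa\in(0,1]$ and a large integer $p$. Put $T=p$ and $t_*=e^{-p}$, and let $\Phi$ be the probability flow from time $T$ down to time $t_*$. The sampler starts from $Z\sim\varphi$ at time $T$ and proceeds in blocks. For a block starting at $(x_0,t_0)$, set
$$\Delta=\min\Big\{t_0-t_*,\ \frac{c_2\sigma_{t_0}^2}{1+p\mu_{t_0}\sigma_{t_0}}\Big\},\qquad\varrho=c_1\sigma_{t_0},$$
where $c_2$ is a small constant. In the coordinates $x=x_0+\varrho w$ and $t=t_0-\Delta\theta$, the flow solves
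$$w'=F(w,\theta):=\frac\Delta\varrho\,r_{t_0-\Delta\theta}(x_0+\varrho w),\qquad w(0)=0,\quad0\le\theta\le1.\tag{1}$$
Let $\widehat F$ be the same expression with $\widehat r$ in place of $r$.

Let $\theta_1,\dots,\theta_m$ be the Gauss–Legendre nodes in $[0,1]$. Given values $g_i$ at these nodes, let $S_m(g_i)$ be the antiderivative of their interpolating polynomial that vanishes at zero. Set $\bar m=\lceil\kappa p/5\rceil$ and $\zeta=8^{-\bar m}$.

An *$m$-node update* of a polynomial $w$ evaluates $\widehat F_i=\widehat F(w(\theta_i),\theta_i)$ and the forward-difference Jacobians $J_i$ with step $\zeta$. It then solves the linear equation
$$w^+=S_m\Big(\widehat F_i+J_i\big(w^+(\theta_i)-w(\theta_i)\big)\Big).\tag{2}$$
This costs $(d+1)m$ evaluations. As a safeguard, set $w^+=0$ if some $\|J_i\|>1/2$ or if $\sup_{[0,1]}\|w^+\|>1$, both measured in the maximum norm.

Starting from $w=0$ and $m_0=1$, apply updates with
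$$m_{j+1}=\min\{p,\ m_j+\min(m_j,\bar m)\}$$
until an update with $p$ nodes is complete. The block returns $x_0+\varrho w(1)$. Write $\widehat\Phi(Z)$ for the state after the last block. The output is $\mu_{t_*}\widehat\Phi(Z)+\sigma_{t_*}\xi$, and $\widehat\pi$ denotes its law.

Collocation was used for diffusion sampling by Gatmiry et al. (2026). Doubling the precision with Newton's method is classical for power series (Brent and Kung, 1978).

**Proposition 4 (Sampling error).** For sufficiently large $p$, the following hold.

(a) The sampler is an $e^{\kappa p}$-stable integrator. It makes $N\le C_\kappa p^2$ evaluations, at deterministic times.

(b) Let $r$ be the residual score of $q\in\mathcal Q$. Suppose that $\|\widehat r_t(x)-r_t(x)\|\le e^{-3p}$ at those times, for all $\|x\|\le3p$. Then
$$\sup_{\|z\|\le p}\|\widehat\Phi(z)-\Phi(z)\|\le Cp\,8^{-p},$$
and every $q'\in\mathcal Q$ satisfies
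$$\mathrm{KL}(q'\|\widehat\pi)\le\mathrm{KL}(q'\|q)+Ce^{-\alpha p/2}.$$

**Proof Idea.** There are $O(p)$ blocks. Each update multiplies the error by roughly the larger of that error and $\zeta$, so a block costs $O(p)$ evaluations. The final noise converts trajectory accuracy into KL accuracy. See Appendix A.2.

### 3.2 Denoising Score Matching and Statistical Guarantee

Take $p=\lceil(4/\alpha)\log n\rceil$, and let $t_1<\dots<t_{\bar N}$ be the distinct evaluation times. Put $h_k=t_{k+1}-t_k$ for $k<\bar N$, and $h_{\bar N}=1$. Following Zhu (2026), we train on these times, with the loss
$$\ell(x_0,y;s)=\sum_kh_k\,\mathbb E_\xi\big\|s_{t_k}(\mu_{t_k}x_0+\sigma_{t_k}\xi,\,y)+\xi/\sigma_{t_k}\big\|^2.$$

**Theorem 5 (Finite-sample guarantee).** Suppose Assumption 1 holds, and fix $\kappa_0>0$. There is a finite class $\mathcal F_n$ of ReLU networks of size polynomial in $n$ with the following property for large $n$. Let $\widehat s$ minimize the average of $\ell$ over $\mathcal F_n$ on $n$ independent training pairs, and run the sampler with $\widehat r=\widehat s+x$. For a suitable $\kappa$, the sampler is $n^{\kappa_0}$-stable and makes $N=O(\log^2n)$ evaluations. With probability at least $1-2/n$,
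$$\mathbb E_y\,\mathrm{KL}\big(q_0(\cdot\mid y)\,\|\,\widehat\pi(\cdot\mid y)\big)\le Cn^{-2\beta/(D+2\beta)}\log n.$$

Each network in $\mathcal F_n$ is uniformly close, on a large cube, to the score of some member of $\mathcal Q$. This differs from the sparse class of Zhu (2026). Some such regularity is natural, since mean-square score accuracy alone does not control deterministic samplers (Li et al., 2024).

**Proof Idea.** Bernstein's inequality bounds the score error on the grid. A log-Sobolev inequality turns this into a KL bound for the density that the selected network represents. Proposition 4 then applies. See Appendix A.3.

## 4 From Approximation Theory to Lower Bounds

### 4.1 Approximating a Jump by Gaussians

Let $\mathcal G_M$ be the set of functions $c_0+\sum_{i=1}^Mc_ig_i$ on $\mathbb R$, where each $g_i$ is a Gaussian density or the first derivative of one. The coefficients, means, and variances are unrestricted real parameters, with positive variances.

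**Lemma 6 (Root-exponential barrier).** For every sufficiently large integer $K$, there is a set $\mathcal U\subset\{e^{-17K}\le|u|\le1\}$ of $68K^2$ points such that
$$\max_{u\in\mathcal U}|\operatorname{sign}(u)-g(u)|\ge e^{-5K}\qquad\text{for every }g\in\mathcal G_{K^2}.$$

Rates of this form are classical for rational functions (Newman, 1964) and exponential sums (Braess and Hackbusch, 2005). We need a version in which both centers and widths are free, because a sampler chooses both the location and the noise level.

**Proof Idea.** The trapezoidal rule, as in sinc quadrature (Stenger, 1993), gives an approximant whose error changes sign about four times per term. The heat-flow argument of Kalai et al. (2010) shows that a sum of Gaussians changes sign at most twice per term. A much better approximant would violate this count. See Appendix B.1.

### 4.2 The Optimal Step Count

**Theorem 7 (Integrators).** Let $\mathcal Y=[-1,1]^{d_y}$ with $d_y\ge1$. For every $N,\Lambda\ge1$, there are one density $q_0\in\mathcal Q$ and one law of $y$ such that every $\Lambda$-stable integrator with $N$ evaluations of the exact score satisfies
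$$\mathbb E_y\,\mathrm{TV}\big(q_0(\cdot\mid y),\,\mathrm{Law}(X_{N+1}\mid y)\big)\ge\Lambda^{-2}e^{-C\sqrt N}.$$
The same bound holds for every $\widehat r$ with uniform error at most $\Lambda^{-4}e^{-C\sqrt N}$.

The target is chosen before the integrator. The bound therefore applies to grids and coefficients learned from any amount of data, provided they are shared across conditions.

**Theorem 8 (Flow solvers).** For $N,\Lambda\ge1$, every $(\varepsilon,\Lambda)$-flow solver with $N$ evaluations of the exact score satisfies
$$\varepsilon\ge\Lambda^{-C}e^{-C\sqrt N}.$$

**Proof Idea.** Perturb the Gaussian density by a small smoothed jump at position $u$. As a function of $u$, the response of an integrator lies in $\mathcal G_{2N}$ to first order, while the correct response is a multiple of $\operatorname{sign}(u)$. For flow solvers, $d+1$ runs estimate a Jacobian determinant and hence a density value. The dual form of Lemma 6 gives a target that changes this value without changing any answer. See Appendices B.2 and B.3.

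**Corollary 9 (Optimal step count).** With exact scores and $\mathcal Y$ as in Theorem 7, each of the following tasks requires $\Theta(\log^2(1/\varepsilon))$ evaluations as $\varepsilon\to0$, and this many suffice:

1. attaining averaged TV error $\varepsilon$ over $\mathcal Q$ with an $\varepsilon^{-1/4}$-stable integrator;
2. implementing an $(\varepsilon,\Lambda)$-flow solver, for any sufficiently large fixed $\Lambda$.

At the statistical accuracy $\varepsilon=n^{-\beta/(D+2\beta)}$, with any polylogarithmic factor, this count is $\Theta(\log^2n)$.

*Proof.* The lower bounds are Theorems 7 and 8. For the first upper bound, apply Proposition 4 with $q'=q$, $p=\lceil(8/\alpha)\log(1/\varepsilon)\rceil$, and $\kappa=\alpha/40$, and use Pinsker's inequality. For the second, use $\widehat\Phi$ with the same parameters. Appendix A.1 shows that $\Phi$ has the required regularity and TV error at most $Ce^{-\alpha p/2}$. ∎

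### 4.3 Arbitrary Samplers

**Remark 1 (Rejection gives a quadratic saving).** Chen et al. (2026a, Section 3) sample a tilt $e^{-V}\mathcal N(m,vI)$ within $\chi^2$ error $\delta^2$ when $V$ is $b$-Lipschitz and $v\le c/(b^2\log(1/\delta))$. With probability $1-\delta$, a total of $M$ such calls uses $O(M+\log(1/\delta))$ gradient evaluations.

The reverse transition from time $t$ to time $s$ is such a tilt. It has $V=-\log P_sf$, $v\le2(t-s)$, and $b=b_s:=C\mu_s\sigma_s^{\alpha-1}$. Take $\delta=e^{-p}$ and steps $t-s=\min\{1,c/(pb_s^2)\}$. Each step doubles the time, increases it by one, or uses at least $c/p$ of the finite integral $\int_0^\infty b_s^2\,ds$. Hence $O(p)$ steps cover $[t_*,T]$. With exact scores, their method thus needs only $O(\log(1/\varepsilon))$ evaluations on $\mathcal Q$. Corollary 9 shows that neither of our two classes can match this.

**Theorem 10 (A bound for every sampler).** Fix $A\ge1$, and let $\varepsilon$ be sufficiently small. Suppose a randomized adaptive sampler makes at most $N$ evaluations on every run. Suppose also that it has TV error at most $\varepsilon$ for every $q_0\in\mathcal Q$ and every $\widehat r$ uniformly within $\varepsilon^A$ of $r$. Then
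$$N\ge c_A\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}.$$

**Proof Idea.** We nest $N+1$ perturbations so that each evaluation sees at most one of them. Output probabilities are then polynomials of degree at most $N$ in their signs, as in the polynomial method (Nisan and Szegedy, 1994). The true mass of the innermost region involves the product of all $N+1$ signs. See Appendix C.

## 5 Discussion

Higher-order integration reduces the step count of conditional diffusion from a power of $n$ to $\log^2n$. Within the classes studied here, no choice of order or grid reduces it further. A faster sampler must leave these classes, as rejection sampling does.

Several questions remain. Our optimal integrator is nonlinear, and we do not know whether a linear scheme attains $O(\log^2n)$. We do not claim that Theorem 10 is sharp. The constants depend on the dimension, and Theorem 5 assumes exact empirical minimization. Finally, the lower bounds count evaluations of an accurate score. They do not apply to a network trained to output the transport map directly.

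**AI Use Statement.** This paper, including its proofs, was produced by an AI system and has not been independently verified.

# Appendix

## A Proofs of Lemma 3, Proposition 4, and Theorem 5

### A.1 Proof of Lemma 3 and Properties of the Flow

Every derivative of positive order of a Gaussian kernel has integral zero. We may therefore subtract $f(\mu_tx)$ when differentiating $P_tf(x)$. Since $f$ is $\alpha$-Hölder, this gives $\|\nabla^jP_tf\|\le C\mu_t^j\sigma_t^{\alpha-j}$ for $j\ge1$. The bound $P_tf\ge C_1$ and the quotient rule prove (a).

For (b), note that $P_tf(x)$ integrates $f$ against the Gaussian kernel with mean $e^{-t}x$ and variance $1-e^{-2t}$. Consider the stated complex polydisc with both radii doubled. On it, the mean moves by at most $Cc_1\sigma_{t_0}$ and the variance by at most $Cc_1\sigma_{t_0}^2$.

By rescaling and dominated convergence, a small $c_1$ keeps the complex kernel within $L^1$ distance $C_1/(2B)$ of the real kernel at $(x_0,t_0)$. Thus $|P_tf(x)-P_{t_0}f(x_0)|\le C_1/2$, so $\log P_tf$ is holomorphic and bounded there. Cauchy's estimate proves (b). ∎

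We record three consequences.

First, (a) shows that $\sup_x\|r_t\|$ and $\sup_x\|\nabla r_t\|$ are integrable over $t\in(0,\infty)$. Hence trajectories move a distance at most $C$, and all flow maps are $C$-Lipschitz diffeomorphisms.

Second, interpolation bounds the $\alpha/2$-Hölder seminorm of $\nabla r_t$ by $C\mu_t\sigma_t^{\alpha/2-2}$, which is also integrable. By Grönwall's inequality, $\nabla\Phi$ has $\alpha/2$-Hölder norm at most $C$.

Third, for $t\le1$,
$$|P_tf(x)-f(x)|\le Ct^{\alpha/2}(1+\|x\|),\qquad\mathrm{KL}(q_T\|\varphi)\le\mathrm{Var}_\varphi(P_Tf)\le B^2e^{-2T}.\tag{3}$$
Since $\Phi$ carries $q_T$ to $q_{t_*}$, it follows that $\mathrm{TV}(\Phi_\#\varphi,q_0)\le Ce^{-\alpha p/2}$.

### A.2 Proof of Proposition 4

Within a block we use maximum norms and the induced operator norms. Gauss quadrature has positive weights and integrates the square of an interpolating polynomial exactly. Cauchy–Schwarz therefore gives
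$$\sup_{[0,1]}\|S_m(g_i)\|\le\max_i\|g_i\|.\tag{4}$$
In particular, (2) has a unique solution when all $\|J_i\|\le1/2$.

*Step 1: cost.* The function $\sigma_t^{-2}+p\mu_t/\sigma_t$ is decreasing. Its integral over each full block is at least $c_2$, and its integral over $[t_*,T]$ is $O(p)$. There are thus $O(p)$ blocks. Within a block, the node counts double until they reach $\bar m$ and then grow by $\bar m$. Hence $\sum_jm_j\le C_\kappa p$, and $N\le C_\kappa p^2$.

*Step 2: stability.* Each evaluation point is $Z$, plus a deterministic finite-difference offset, plus a function of earlier answers. The sampler therefore has the form of Definition 1.

Choose $c_2\le c_1$, so that $\Delta/\varrho\le1$. If all answers have norm at most $\omega\le\zeta/(8d)$, then $\|\widehat F_i\|\le\omega$ and $\|J_i\|\le2d\omega/\zeta\le1/4$. Induction using (2) and (4) gives
$$\sup\|w\|\le2\omega,\qquad\sup\|w^+-S_m(\widehat F_i)\|\le8d\omega^2/\zeta.$$
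The safeguard is inactive. Summing over blocks proves stability with $\Lambda\le Cp/\zeta\le e^{\kappa p}$.

*Step 3: one block.* Suppose $\|x_0\|_2\le2p$, and put $c_3=1/(100d)$. By Lemma 3(b) and Cauchy's estimate, we can choose $c_2$ so that $F$ is holomorphic on $\{\|w\|<1,\ |\theta|<8\}$. We can also arrange that $F$, $\nabla_wF$, and $\nabla_w^2F$ have norm at most $c_3$ when $\|w\|\le1/2$.

Picard iteration shows that the solution $w^*$ of (1) is holomorphic on $|\theta|<8$, with $\|(w^*)'\|\le c_3$. Truncating the Taylor series of $(w^*)'$ and using (4) gives
$$\sup_{[0,1]}\big\|w^*-S_m\big(F(w^*(\theta_i),\theta_i)\big)\big\|\le3c_38^{-m}.\tag{5}$$

Let $E=\sup_{[0,1]}\|w-w^*\|\le1/8$, and let $E^+$ be the error after an $m$-node update. All evaluations have $\|w\|\le1/2$ and $\|x\|_2\le3p$. Each value of $\widehat F$ thus has error at most $\delta=e^{-3p}$. For large $p$,
$$\|J_i-\nabla_wF(w(\theta_i),\theta_i)\|\le d(c_3\zeta+2\delta/\zeta)\le\zeta/50,$$
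so $\|J_i\|\le1/2$. Subtract (5) from (2), and expand $F$ at $w(\theta_i)$. This gives
$$E^+\le\delta+\tfrac12E^++\tfrac1{50}\zeta E+c_3E^2+3c_38^{-m},$$
and hence
$$E^+\le\tfrac14\big(E^2+\zeta E+8^{-m}\big)+2\delta.$$
Initially $E\le c_3\le8^{-m_0}$. The rule for $m_{j+1}$ and the bound $2\delta\le8^{-p}/4$ show inductively that $E\le8^{-m_j}$ after update $j$.*Step 4: all blocks.* Let $\|z\|_2\le p$. The flow maps are $C$-Lipschitz, so the local errors add up to at most $Cp8^{-p}$. By the same induction, every block starts within distance $2p$ of the origin, as Step 3 requires. This proves the first claim of (b).

For arbitrary $z$, the safeguard gives $\|\widehat\Phi(z)-z\|\le Cp$. Since $\mathbb P(\|Z\|_2>p)\le Ce^{-cp^2}$ and $64>e^4$,
$$\mathbb E\|\widehat\Phi(Z)-\Phi(Z)\|_2^2\le e^{-4p}.$$

*Step 5: the output law.* If $Z'\sim q_T$, then $\mu_{t_*}\Phi(Z')+\sigma_{t_*}\xi$ has law $q_{2t_*}$. Data processing, the chain rule, (3), and $q_T\le B\varphi$ give
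$$\mathrm{KL}(q_{2t_*}\|\widehat\pi)\le\mathrm{KL}(q_T\|\varphi)+\frac{Be^{-4p}}{2\sigma_{t_*}^2}\le Ce^{-2p}.$$
Now write
$$\mathrm{KL}(q'\|\widehat\pi)=\mathrm{KL}(q'\|q)+\mathbb E_{q'}\log\frac q{q_{2t_*}}+\mathbb E_{q'}\log\frac{q_{2t_*}}{\widehat\pi}.$$
The second term is at most $Ce^{-\alpha p/2}$ by (3). For the third, use $q'\le(B/C_1)q_{2t_*}$ and the general inequality
$$\mathbb E_\nu\log_+(\nu/\pi)\le\mathrm{KL}(\nu\|\pi)+\mathrm{TV}(\nu,\pi).$$
Pinsker's inequality then bounds that term by $Ce^{-p}$. ∎

### A.3 Proof of Theorem 5

Take $\kappa=\min\{1,\alpha\kappa_0/5\}$. Proposition 4(a) gives the cost and stability. Consecutive grid times lie in the same or adjacent blocks. Consequently,
$$t_1\le2t_*,\qquad\sigma_{t_{k+1}}\le2\sigma_{t_k},\qquad\sum_k\frac{h_k}{\sigma_{t_k}^2}\le C\log n,\qquad\sum_kh_k\mu_{t_k}^2\le C.$$
Put $\epsilon=n^{-\beta/(D+2\beta)}$, and define $\|v\|_*^2=\sum_kh_k\mathbb E\|v_{t_k}(x_{t_k},y)\|^2$ under the true law. Let $s^0$ be the true score, and let $r^g$ be the residual score of $g\varphi\in\mathcal Q$.

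*Step 1: the network class.* On a cube of fixed size in $\mathbb R^D$, a Hölder ball has sup-norm entropy at most $C\delta^{-D/\beta}$ at radius $\delta$ (Kolmogorov and Tikhomirov, 1959). For each $j\in\mathbb Z^d$, use radius $\epsilon e^{\|j\|}$ on $(j+[0,1]^d)\times\mathcal Y$. A single center suffices once this radius exceeds $B$.

Sum the entropies and choose representatives in $\mathcal Q$. This gives a finite set $\mathcal Q_n\subset\mathcal Q$ with $\log|\mathcal Q_n|\le Cn\epsilon^2$. For each $f\varphi\in\mathcal Q$, it contains some $g\varphi$ with $|g-f|\le C\epsilon e^{\|x\|}$.

For such a $g$, Gaussian integration by parts and Lemma 3(a) give
$$\|r^g_t-r^f_t\|^2\le C\sigma_t^{-2}P_t\big[(g-f)^2\big].$$
Integrating against $q_t\le B\varphi$ yields $\|r^g-r^f\|_*^2\le C\epsilon^2\log n$.

Let $\Pi$ clip each coordinate of $x$ to $[-3p,3p]$. For $t\in[t_*,T]$, the function $r_t^g(x,y)$ is $\alpha$-Hölder on the clipped region, with constant $n^{O(1)}$. Hölder functions on a box can be approximated uniformly by ReLU networks of size polynomial in the inverse accuracy (Yarotsky, 2018). Hence there is a network $\widetilde r^g$ of size $n^{O(1)}$ with
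$$\|\widetilde r^g_t(x,y)-r^g_t(\Pi x,y)\|\le e^{-3p}\qquad\text{for all }x,\ y\in\mathcal Y,\ t\in[t_*,T].$$
In particular, $\|\widetilde r^g_t\|\le C/\sigma_t$ and $\|\widetilde r^g-r^g\|_*^2\le n^{-2}$. Set $\mathcal F_n=\{\widetilde r^g-x:\ g\varphi\in\mathcal Q_n\}$.

*Step 2: empirical risk minimization.* Let $\Gamma_s=\ell(\cdot;s)-\ell(\cdot;s^0)$. The denoising identity gives $\mathbb E\Gamma_s=\|s-s^0\|_*^2$. As in Zhu (2026), Cauchy–Schwarz gives
$$\Gamma_s^2\le2\big(\ell(\cdot;s)+\ell(\cdot;s^0)\big)\sum_kh_k\mathbb E_\xi\|(s-s^0)_{t_k}(x_{t_k},y)\|^2.$$
Both losses are at most $C(\log n+\|x_0\|^2)$.

Truncate $\Gamma_s$ to the event $\|x_0\|^2\le C'\log n$, with $C'$ large. This changes its mean by at most $n^{-2}$. With probability at least $1-1/n$, it affects no training pair. The truncated variable is bounded by $C\log n$ and has second moment at most $C\|s-s^0\|_*^2\log n$.

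Bernstein's inequality and a union bound give, with probability at least $1-2/n$,
$$\Big|\frac1n\sum_i\Gamma_s(x_0^i,y^i)-\|s-s^0\|_*^2\Big|\le\tfrac12\|s-s^0\|_*^2+C\epsilon^2\log n\qquad\text{for all }s\in\mathcal F_n.$$
Write $\widehat s=\widetilde r^{\widehat g}-x$. Comparing with the approximant of Step 1, we obtain
$$\|r^{\widehat g}-r^f\|_*^2\le C\epsilon^2\log n.\tag{6}$$

*Step 3: from the grid to KL.* Fix $y$, put $\widehat q=\widehat g\varphi$, and write $\mathcal K(t)=\mathrm{KL}(q_t\|\widehat q_t)$. For $s<t$, the chain rule identifies $\mathcal K(s)-\mathcal K(t)$ with the expected KL divergence between the two conditional laws of $x_s$ given $x_t$.

By reversibility, these laws are $\mathcal N(\mu_{t-s}x_t,\sigma_{t-s}^2I)$ tilted by $P_sf$ and by $P_s\widehat g$. Both tilts take values in $[C_1,B]$. Such a tilt multiplies the Gaussian log-Sobolev constant by at most $B/C_1$ (Holley and Stroock, 1987). Therefore
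$$\mathcal K(s)-\mathcal K(t)\le C(t-s)\,\mathbb E_{q_s}\|r_s^f-r_s^{\widehat g}\|^2.$$
The log-Sobolev inequality for $\widehat q_{t_{\bar N}}$ bounds $\mathcal K(t_{\bar N})$ in the same way. Also, (3) gives $|\mathcal K(0)-\mathcal K(t_1)|\le Ce^{-\alpha p/2}\le Cn^{-2}$.

Sum over the grid, average over $y$, and use (6). This gives $\mathbb E_y\mathrm{KL}(q_0\|\widehat q)\le C\epsilon^2\log n$. Proposition 4(b), with $q=\widehat q$ and $q'=q_0$, completes the proof. ∎

## B Proofs of Lemma 6 and Theorems 7 and 8

### B.1 Proof of Lemma 6

Let $\mathcal S(g)$ be the supremum of the integers $j$ for which $g$ takes strictly alternating signs at $j+1$ increasing points. This count is lower semicontinuous under pointwise limits. Convolving a bounded piecewise continuous function with a Gaussian density does not increase it (Karlin, 1968).

*Step 1: counting sign changes.* We claim that
$$\mathcal S(g)\le2(M+1)\qquad\text{for }g\in\mathcal G_M.\tag{7}$$
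A constant is a pointwise limit of multiples of wide Gaussians. By lower semicontinuity, it suffices to consider $M+1$ nonzero terms with variances $v_1>\dots>v_{M+1}$ and no constant. Put $v_{M+2}=0$.

Let $U_0=0$, and let $U_j$ be the sum of the first $j$ terms with every variance reduced by $v_{j+1}$. Then $U_{M+1}=g$. We obtain $U_j$ from $U_{j-1}$ by adding a multiple of a point mass, or of its derivative, at the $j$th center, and then convolving with $\phi_{v_j-v_{j+1}}$.

The function $U_{j-1}$ is real analytic. Unless it vanishes identically, it has a strict constant sign on a small open interval just to the right of that center. Inside this interval, approximate the point mass by one tall rectangle, or its derivative by two adjacent tall rectangles of opposite signs. At most one rectangle disagrees with the sign of $U_{j-1}$, so at most two sign changes are added. The same bound holds if $U_{j-1}=0$.

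Convolving and passing to the limit gives $\mathcal S(U_j)\le\mathcal S(U_{j-1})+2$. This proves (7).

*Step 2: an oscillating approximant.* Let $\gamma(s)=2\pi^{-1/2}\exp(s-e^{2s})$. Then $\gamma(s)\le Ce^{-|s|}$, and its Fourier transform satisfies
$$\widehat\gamma(\omega)=\pi^{-1/2}\,\Gamma\Big(\frac{1-i\omega}2\Big),\qquad|\widehat\gamma(\omega)|^2=\frac1{\cosh(\pi\omega/2)}.$$
Put $\nu=\cosh(\pi^2K)^{-1/2}\ge e^{-5K}$. Poisson summation gives a phase $\vartheta$ such that, uniformly in $s$,
$$\frac1K\sum_{j\in\mathbb Z}\gamma(s+j/K)=1+2\nu\cos(2\pi Ks+\vartheta)+O(\nu^2).$$
Define the odd function
$$g_*(u)=\frac2{K\sqrt\pi}\sum_{j=-6K^2}^{23K^2}e^{j/K}\,u\,\exp\big(-e^{2j/K}u^2\big)\ \in\ \mathcal G_{29K^2+1}.$$
For $s\in[-17K,0]$, the omitted indices have $|s+j/K|>6K$. They contribute $O(e^{-6K})=o(\nu)$. Hence, uniformly on this interval,
$$g_*(e^s)-1=2\nu\cos(2\pi Ks+\vartheta)+o(\nu).$$
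Choose $34K^2$ consecutive extrema $s$ of the cosine in $[-17K,0]$, and let $\mathcal U$ consist of the points $\pm e^s$.

*Step 3: alternation.* Suppose that some $g\in\mathcal G_{K^2}$ has $|\operatorname{sign}-g|<\nu$ on $\mathcal U$. Then $g_*-g$ alternates in sign along each half of $\mathcal U$, so $\mathcal S(g_*-g)\ge68K^2-2$. But $g_*-g\in\mathcal G_{30K^2+1}$, so (7) gives $\mathcal S(g_*-g)\le60K^2+4$. This is a contradiction. ∎

In the next two proofs, $\mathcal U$ is this set, and
$$\eta=e^{-5K},\qquad\lambda=\eta^2,\qquad b=e^{-17K}\eta^4.$$
Since $H(-v)\le1/v$ for $v>0$, every $u\in\mathcal U$ and $0<b'\le2b$ satisfy
$$\big|H(-\lambda u/b')-\tfrac12+\tfrac12\operatorname{sign}(u)\big|\le2\eta^2.\tag{8}$$

### B.2 Proof of Theorem 7

Let $K=\max\{K_0,\lceil\sqrt{2N}\rceil\}$ for a large constant $K_0$, and put $a=\Lambda^{-2}b^{\beta+8}$. Define
$$\psi_u(x)=H\Big(\frac{x_1-\lambda u}b\Big),\qquad f(x,y)=1+a\Big(\psi_{y_1}(x)-\int\psi_{y_1}\varphi\Big).$$
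Derivatives of $f-1$ of order $j$ are $O(ab^{-j})$, so $q_0=f\varphi$ belongs to $\mathcal Q$. Let $y_1$ be uniform on $\mathcal U$, and set the other coordinates of $y$ to zero. Fix an integrator and an approximation $\widehat r$ with uniform error at most $a^2$. We condition on $y_1=u$.

*Step 1: linearizing the answers.* The exact residual score is $a\,g_{t,u}(x_1)e_1/P_tf(x)$, where
$$g_{t,u}(x_1)=\mu_t\,\phi_{\sigma_t^2+b^2}(\mu_tx_1-\lambda u).$$
This function is bounded by $1/b$. Its derivatives in $x_1$ and $t$ are bounded by $Cb^{-3}$. For the time derivative, this uses $\sup_w|w\phi_v'(w)|\le v^{-1/2}$.

Thus every answer has norm at most $3a/b\le1/\Lambda$. Stability gives
$$\|X_j-G_j\|+|\tau_j(R_{<j})-t_j|\le3\Lambda a/b,\qquad t_j:=\tau_j(0).$$
Since $P_tf=1+O(a)$, it follows that
$$R_j=a\,g_{t_j,u}(G_{j,1})\,e_1+O(\Lambda a^2b^{-4}).$$

Let $X$ and $G$ be the first coordinates of $X_{N+1}$ and $G_{N+1}$. Stability implies $\|\mathsf LR\|\le2\Lambda\max_j\|R_j\|$. Hence there are coefficients $l_j$, independent of $u$, such that
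$$X-G=a\sum_{j=1}^Nl_j\,g_{t_j,u}(G_{j,1})+O(\Lambda^2a^2b^{-4}),\qquad|X-G|\le3\Lambda a/b.$$

*Step 2: the response of the sampler.* Use the test function $\chi=\phi_{b^2}$, whose $j$th derivative is $O(b^{-j-1})$. Taylor's formula has a total remainder of $O(\Lambda^2a^2b^{-6})=O(a\eta^2)$. It gives
$$\mathbb E\chi(X)=\mathbb E\chi(G)+a\sum_jl_j\,\mathbb E\big[\chi'(G)\,g_{t_j,u}(G_{j,1})\big]+O(a\eta^2).\tag{9}$$

We have $\chi'(G)=-G\chi(G)/b^2$. Reweighting the law of $(G,G_{j,1})$ by $\chi(G)$ gives another Gaussian pair $(\widetilde G,\widetilde G_j)$, independent of $u$. Gaussian integration by parts gives
$$\mathbb E\big[\widetilde G\,g_{t_j,u}(\widetilde G_j)\big]=\mathbb E\widetilde G\;\mathbb Eg_{t_j,u}(\widetilde G_j)+\operatorname{Cov}(\widetilde G,\widetilde G_j)\,\mathbb Eg'_{t_j,u}(\widetilde G_j).$$
As functions of $u$, the two terms are multiples of a Gaussian density and of its derivative. The sum in (9) therefore belongs to $\mathcal G_{2N}$.

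*Step 3: the response of the target.* Put $c_b=\phi_{1+b^2}(0)\in[1/4,1]$ and $(b')^2=b^2+b^2/(1+b^2)$. Direct Gaussian integration and (8) give
$$\int\chi(x_1)\,q_0(x\mid y)\,dx=c_b\Big[1+aH\Big(\frac{-\lambda u}{b'}\Big)-aH\Big(\frac{-\lambda u}{\sqrt{1+b^2}}\Big)\Big]=c_b-\frac{c_ba}2\operatorname{sign}(u)+O(a\eta^2).$$
Subtracting this from (9), we obtain
$$\frac2{c_ba}\Big(\mathbb E\chi(X)-\int\chi\,q_0\Big)=\operatorname{sign}(u)-g(u)+O(\eta^2)$$
for a single $g\in\mathcal G_{2N}\subset\mathcal G_{K^2}$.

By Lemma 6, the right side has absolute value at least $\eta/2$ for some $u\in\mathcal U$. Since $0\le\chi\le1/b$, the TV error at that condition is at least $cab\eta$. The averaged error is at least
$$\frac{cab\eta}{68K^2}\ge\Lambda^{-2}e^{-C\sqrt N}.$$
Finally, $a^2\ge\Lambda^{-4}e^{-C\sqrt N}$, which gives the stated tolerance on $\widehat r$. ∎

### B.3 Proof of Theorem 8

We use targets that do not depend on $y$, and we may assume $0<\varepsilon<1$.

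*Step 1: a flow solver computes a density value.* Put $h=\varepsilon^{1/(d+1)}$, and run the solver at $0,he_1,\dots,he_d$. This takes at most $(d+1)N$ evaluations. Let $\widehat x=\widehat\Phi_q(0)$, and let $\widehat J$ be the matrix with columns $(\widehat\Phi_q(he_i)-\widehat x)/h$. Then
$$\|\widehat J-\nabla\Phi_q(0)\|\le C\Lambda h^{\alpha/2}.$$

Consider the function
$$\mathcal E(z)=q(\Phi_q(z))\,|\det\nabla\Phi_q(z)|-\varphi(z).$$
For a Borel set $A$, injectivity and the area formula give
$$\int_A\mathcal E=q(\Phi_q(A))-\big((\Phi_q)_\#\varphi\big)(\Phi_q(A)).$$
This has absolute value at most $\varepsilon$. On the unit ball, $\mathcal E$ is $\alpha/2$-Hölder with constant $C\Lambda^{d+1}$. Averaging over the ball of radius $h$ gives $|\mathcal E(0)|\le C\Lambda^{d+1}h^{\alpha/2}$. Consequently, for every $q\in\mathcal Q$,
$$\big|\,q(\widehat x)\,|\det\widehat J|-\varphi(0)\,\big|\le\delta:=C\Lambda^{d+1}h^{\alpha/2}.\tag{10}$$

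*Step 2: an indistinguishable target.* We use the fooling-function method (Traub et al., 1988). Carry out Step 1 for $q=\varphi$, where all answers are zero. Record $\widehat x$, $\widehat J$, and the evaluation points $(x^j,t_j)$. Let $K=\max\{K_0,\lceil\sqrt{(d+1)N}\rceil\}$.

The span of the constant function and the functions
$$u\mapsto\phi_{\sigma_{t_j}^2+b^2}\big(\mu_{t_j}x^j_1-\widehat x_1-\lambda u\big)$$
is contained in $\mathcal G_{K^2}$. By Lemma 6 and the duality of $\ell^\infty(\mathcal U)$ with $\ell^1(\mathcal U)$, there are weights $w_u$ that annihilate this span and satisfy
$$\sum_u|w_u|=1,\qquad\sum_uw_u\operatorname{sign}(u)\ge\eta.$$
Put
$$\psi(x)=\sum_{u\in\mathcal U}w_u\,H\Big(\frac{x_1-\widehat x_1-\lambda u}b\Big),\qquad f=1+b^{\beta+2}\Big(\psi-\int\psi\varphi\Big).$$
Then $f\varphi\in\mathcal Q$, and $\nabla P_{t_j}f(x^j)=0$ for every $j$. The solver therefore receives exactly the same answers for $f\varphi$ as for $\varphi$, and it produces the same $\widehat x$ and $\widehat J$.

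Since $\sum_uw_u=0$, inequality (8) gives $\psi(\widehat x)\le-\eta/2+2\eta^2$. The Lipschitz continuity of $H$ gives $|\int\psi\varphi|\le\lambda=\eta^2$. Hence
$$|f(\widehat x)-1|\ge b^{\beta+2}\eta/4.$$

*Step 3: comparison.* Apply (10) to both targets. Either $\delta>\varphi(0)/2$, or $|f(\widehat x)-1|\le4\delta/\varphi(0)$. In both cases $\delta\ge e^{-C\sqrt N}$. Solving for $\varepsilon$ proves the theorem. ∎

## C Proof of Theorem 10

Put $L=\lceil2A\log(1/\varepsilon)\rceil$, $w=1/(40L^2)$, and $M=N+1$.

*Step 1: a plateau with vanishing moments.* Choose smooth functions $\psi_0$ and $\chi$, with values in $[0,1]$ and $j$th derivatives $O(w^{-j})$, as follows:

- $\psi_0$ equals one on $[-w,w]$ and vanishes outside $[-2w,2w]$;
- $\chi$ equals one on $\{2w\le|x|\le1-w\}$ and vanishes outside $\{w\le|x|\le1\}$.

Let $Q$ be a polynomial of degree at most $L$, and let $\|Q\|$ be its maximum modulus on $[-1,1]$. Markov's inequality gives $\|Q'\|\le L^2\|Q\|$. Thus $|Q|\ge\|Q\|/2$ on a subinterval of length $1/(2L^2)$. Since $\chi=1$ on $[-1,1]$ outside a set of measure $6w$,
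$$\int\chi Q^2\ge\frac{\|Q\|^2}{16L^2}.$$
There is therefore a polynomial $V$ of degree at most $L$ with $\int\chi VQ=\int\psi_0Q$ for all such $Q$. Taking $Q=V$ gives $\|V\|\le64wL^2\le2$.

Set $\psi=\psi_0-\chi V$. This function equals one on $[-w,w]$ and vanishes outside $[-1,1]$. Its moments vanish through order $L$, and its $j$th derivative is $O(L^{2j})$ for each fixed $j$.

*Step 2: nested targets.* Put $\lambda_j=L^{-4j}$, $\psi_j(x)=\psi(x_1/\lambda_j)$, and $a=\lambda_{M+1}^{\beta+2}$. For $\theta\in\{\pm1\}^M$, define
$$F_\theta=\prod_{j=1}^M(1+a\theta_j\psi_j)=1+\sum_{j=1}^Mz_ja\theta_j\psi_j,\qquad z_j=\prod_{i<j}(1+a\theta_i).$$
The second form holds because $\psi_i=1$ on the support of $\psi_j$ when $i<j$. The Hölder norm of $F_\theta-1$ is $O(M\lambda_{M+1})$. Hence $q_\theta=F_\theta\varphi/\int F_\theta\varphi$ belongs to $\mathcal Q$ for large $L$.

*Step 3: each evaluation sees one sign.* Fix $(x,t)$, and put $m=\mu_tx_1$, $\sigma=\sigma_t$, and $\rho=|m|+\sqrt{2L}\,\sigma$. We distinguish three cases for an index $j$.

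- *Case $w\lambda_j\ge\rho$.* Gaussian tails give $P_t\psi_j(x)=1+O(e^{-L})$.
- *Case $\lambda_j\le\rho/L$.* Here $P_t\psi_j(x)=O(e^{-L})$. Indeed, if $\sigma<\lambda_j$, the support of $\psi_j$ is at distance at least $\sqrt{2L}\,\sigma$ from $m$. If $\sigma\ge\lambda_j$, expand the Gaussian kernel to order $L$ and use the vanishing moments. The bound $\sup|\phi_1^{(L)}|\le\sqrt{2^LL!}$ makes the remainder at most $C\sqrt{2^L/L!}$.
- *Case $\rho/L<\lambda_j<\rho/w$.* Since $L/w<L^4$, at most one index is of this kind.

In the first two cases, the same arguments applied to $\partial_1\psi_j$ give $\|\nabla P_t\psi_j(x)\|=O(e^{-L}/\lambda_{M+1})$.

If the third case occurs for an index $j$, then $P_tF_\theta$ and its gradient differ by $O(e^{-L})$ from $z_j(1+a\theta_jP_t\psi_j)$ and its gradient at $x$. In this case define
$$\widehat r_t(x)=\frac{a\theta_j\nabla P_t\psi_j(x)}{1+a\theta_jP_t\psi_j(x)}.$$
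Otherwise define $\widehat r_t(x)=0$. The uniform error is $O(e^{-L})$, which is at most $\varepsilon^A$. Each answer depends on at most one sign, whose index is determined by the query.

*Step 4: degree.* Once its random seed is fixed, the sampler is a decision tree of depth at most $N$ in the signs. Its probability of returning a point in $I=\{|x_1|\le w\lambda_M\}$ is thus a polynomial in $\theta$ of degree at most $N<M$. Under uniform $\theta$, this probability is orthogonal to $\prod_j\theta_j$.

The moment estimate of Step 3, with $m=0$ and $\sigma=1$, gives $\int F_\theta\varphi=1+O(e^{-L})$. Hence
$$q_\theta(I)=\Big(\int_I\varphi\Big)\prod_{j=1}^M(1+a\theta_j)+O(e^{-L}).$$
Multiply the difference of the two probabilities by $\prod_j\theta_j$ and average over $\theta$. This gives
$$2\varepsilon\ge a^M\int_I\varphi\ge L^{-CM^2}.$$
Therefore $(N+1)^2\log L\ge c\log(1/\varepsilon)$, which proves the theorem. ∎
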